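# Optimal Data-Specific Gaussian Noise by Completing the Square

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Xiao, Yang and Suh (2025), which determines the Gaussian noise of least variance that achieves *Data-Specific Indistinguishability* (DSI). The proof consists of substitutions into one completing-the-square identity. It needs no minimax or Lagrange multiplier theorem, no operator convexity and no matrix derivative. The key step evaluates the identity at the midpoint of two candidate covariances, where the error terms cancel. One clause of the published theorem, uniqueness of the multipliers, is false in general. We prove all other clauses in full, describe the optimal multipliers exactly, and show that they are unique for almost all budgets.

## 1. Introduction

Gaussian noise is a standard way to limit the influence of training data on a model. Since noise costs accuracy, its covariance should be as small as the guarantee allows. In the DSI framework of Xiao, Yang and Suh (2025), hereafter XYS, the output on the actual dataset must be hard to distinguish from the outputs on $m$ reference datasets. They reduce the choice of noise to the following problem, in which $x_i$ is the $i$-th output difference.

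**Definition 1.1** (Minimal DSI Noise)**.** Given row vectors $x_1,\dots,x_m$ spanning $\mathbb R^r$ and budgets $\gamma_1,\dots,\gamma_m>0$, solve

$$
\min_{\Sigma\succ0}\ \operatorname{Tr}\Sigma
\quad\text{s.t.}\quad x_i\Sigma^{-1}x_i^T\le\gamma_i,\quad i=1,\dots,m. \tag{1}
$$

Their main result (XYS, Theorem 3.3) replaces the matrix variable by $m$ multipliers. Write

$$
S_\lambda=\Big(\sum_{i=1}^m\lambda_i\,x_i^Tx_i\Big)^{1/2},
\qquad
\mathcal L(\lambda)=\langle\lambda,\gamma\rangle-2\operatorname{Tr}S_\lambda. \tag{2}
$$

The theorem makes three assertions.

**Optimal Covariance**: Problem (1) has a unique solution, namely $S_{\lambda^*}$, where $\lambda^*$ minimizes $\mathcal L$ over $\lambda\ge0$.

**Gradient**: $\partial\mathcal L/\partial\lambda_i=\gamma_i-x_iS_\lambda^{-1}x_i^T$.

**Unique Multipliers**: The minimizer $\lambda^*$ is unique.

The third assertion needs a correction. For $r=1$, $x_1=x_2=1$ and $\gamma_1=\gamma_2=1$, we have $\mathcal L(\lambda)=(\sqrt{\lambda_1+\lambda_2}-1)^2-1$. This is minimal on the whole segment $\lambda_1+\lambda_2=1$.

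### 1.1. Duality and Matrix Calculus

Versions of the theorem appear in differential privacy (Choquette-Choo et al., 2023) and quantum detection (Belavkin, 1975). A proof must overcome two difficulties.

i) Suitable multipliers must exist. Earlier arguments obtain them from a minimax theorem, from Lagrange duality, or from an auxiliary optimization over quantum measurements.

ii) The function $\mathcal L$ contains a matrix square root, which is not differentiable at singular matrices. One must therefore both compute the gradient and show that the optimum lies where it exists.

### 1.2. From Derivatives to a Midpoint Formula

For scalars, the identity

$$
\sqrt b-\sqrt a=\frac{b-a}{\sqrt a+\sqrt b}
$$

gives the derivative of the square root. Unlike the derivative, it remains valid at $a=0<b$. The function $\mathcal L$ has an equally exact difference formula, which stays valid when one endpoint is singular. This settles both parts of ii). Difficulty i) then disappears, because we can minimize $\mathcal L$ directly and read the constraints of (1) off its gradient.

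### 1.3. Contribution and Paper Organization

1. **A Proof from One Identity**: We derive the theorem from Lemma 3.1, whose proof is the expansion of a square. Section 3.1 contains the statements, and Appendices B.1–B.2 contain the complete proof. No result of XYS or of any other cited work is used.

2. **The Correct Uniqueness Statement**: We determine all optimal multipliers (Theorem 3.3(d)) and identify exactly the vectors $x_i$ for which the published uniqueness claim holds for every budget (Proposition 3.4).

Appendix A compares the argument with earlier proofs and credits its ingredients.

## 2. Preliminaries

**Setting**: Our $r$, $\gamma_i$ and $S_\lambda$ are $\bar m$, $\tilde\gamma_i$ and $\bar\Sigma(\boldsymbol\lambda)$ in XYS. Definition 1.1 is their problem (10). There the $x_i$ are written in a basis of their own span, so they span $\mathbb R^r$. Positive budgets lose no generality, since a constraint with $\gamma_i=0$ is either infeasible or vacuous.

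We use (2) for every $\lambda\in\mathbb R^m$ for which the sum is positive semidefinite (PSD). This includes all $\lambda\ge0$. Because the $x_i$ span, $S_\lambda\succ0$ whenever all $\lambda_i>0$.

**Slack Vector**: For $\Sigma\succ0$, define $g(\Sigma)\in\mathbb R^m$ by

$$
g_i(\Sigma)=\gamma_i-x_i\Sigma^{-1}x_i^T. \tag{3}
$$

Thus $\Sigma$ is feasible exactly when $g(\Sigma)\ge0$. By cyclicity of the trace,

$$
\operatorname{Tr}(S_\lambda\Sigma^{-1}S_\lambda)
=\sum_i\lambda_i\,x_i\Sigma^{-1}x_i^T
=\langle\lambda,\gamma-g(\Sigma)\rangle. \tag{4}
$$

XYS define $\mathcal L(\lambda)$ as $\langle\lambda,g(S_\lambda)\rangle-\operatorname{Tr}S_\lambda$, which requires $S_\lambda\succ0$. By (4), this agrees with (2). So (2) is the continuous extension of their function to all $\lambda\ge0$, and Theorem 3.3(b) shows that extending it does not change the minimizers.

**Two Elementary Facts**: First, the PSD square root is continuous. Indeed, if $C_k\to C$, then the matrices $C_k^{1/2}$ are bounded, and each of their limit points is a PSD matrix with square $C$, hence equals $C^{1/2}$. Second, for $M\succ0$, the Cauchy–Schwarz inequality for $xM^{-1/2}$ and $vM^{1/2}$ reads

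$$
(xv^T)^2\le(xM^{-1}x^T)(vMv^T). \tag{5}
$$

**Additional Notations**: We write $\|B\|_F^2=\operatorname{Tr}(BB^T)$, and $\mathbf 1$ is the all-ones vector. A *minimizer* always means a minimizer of $\mathcal L$ over $\lambda\ge0$.

## 3. Optimal Gaussian Noise and Properties

### 3.1. One Identity for the Optimal Covariance

**Completing the Square**: The two objectives $\operatorname{Tr}\Sigma$ and $-\mathcal L(\lambda)$ differ by a weighted slack plus a square.

**Lemma 3.1** (Square Identity)**.** *Whenever $S_\lambda$ is defined and $\Sigma\succ0$,*

$$
\mathcal L(\lambda)+\operatorname{Tr}\Sigma
=\langle\lambda,g(\Sigma)\rangle+\big\|(\Sigma-S_\lambda)\Sigma^{-1/2}\big\|_F^2. \tag{6}
$$

**Evaluating at the Midpoint**: If $\Sigma$ lies halfway between $S_\lambda$ and $S_\mu$, the square in (6) is the same for $\lambda$ and for $\mu$. It therefore cancels on subtraction.

**Corollary 3.2** (Midpoint Formula)**.** *If $M=\frac12(S_\lambda+S_\mu)\succ0$, then*

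$$
\mathcal L(\mu)-\mathcal L(\lambda)=\langle\mu-\lambda,\ g(M)\rangle. \tag{7}
$$

Formula (7) has no error term, and it applies as soon as one of $S_\lambda$ and $S_\mu$ is invertible. These two features give the main theorem.

**Theorem 3.3** (Optimal Covariance and Multipliers)**.** *In the setting of Definition 1.1:*

*(a) At every $\lambda$ with $S_\lambda\succ0$, the function $\mathcal L$ is differentiable and*

$$
\frac{\partial\mathcal L(\lambda)}{\partial\lambda_i}=\gamma_i-x_iS_\lambda^{-1}x_i^T. \tag{8}
$$

*(b) A minimizer exists, and $S_{\lambda^*}\succ0$ for every minimizer $\lambda^*$.*

*(c) Problem (1) has a unique solution $\Sigma^*$. Every minimizer $\lambda^*$ satisfies $S_{\lambda^*}=\Sigma^*$ and $\mathcal L(\lambda^*)=-\operatorname{Tr}\Sigma^*$.*

*(d) Let $A=\{i:g_i(\Sigma^*)=0\}$ be the set of tight constraints. The minimizers are exactly the vectors $\lambda\ge0$ with*

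$$
\sum_i\lambda_i\,x_i^Tx_i=(\Sigma^*)^2,
\qquad \lambda_i=0\ \text{ for } i\notin A. \tag{9}
$$

*In particular, the minimizer is unique if the matrices $x_i^Tx_i$, $i\in A$, are linearly independent.*

### 3.2. Interpretation and Properties of the Multipliers

**(i) Uniqueness**: Suppose the $x_i$ are linearly independent, which is the generic case when a model has more parameters than there are references. The matrix $X$ with rows $x_i$ is then invertible, so $\sum_ic_ix_i^Tx_i=X^T\operatorname{diag}(c)X$ vanishes only for $c=0$. In this case Theorem 3.3 gives all three assertions of XYS as published. The next result covers arbitrary $x_i$.

**Proposition 3.4** (When the Multipliers Are Unique)**.** *Fix $x_1,\dots,x_m$ spanning $\mathbb R^r$.*

*(a) The minimizer is unique for every $\gamma>0$ if and only if the matrices $x_i^Tx_i$ with $x_i\ne0$ are linearly independent.*

*(b) In all cases, the minimizer is unique for every $\gamma>0$ outside a finite union of hyperplanes.*

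Non-uniqueness does not affect the DSI mechanism, since all minimizers give the same noise.

**(ii) Convexity**: The algorithm of XYS relies on the convexity of $\mathcal L$. Our proof does not use convexity, but (6) implies it. At $\Sigma=S_\lambda+tI$ with $t>0$, the square in (6) equals $t^2\operatorname{Tr}\big((S_\lambda+tI)^{-1}\big)\le rt$. Hence

$$
\mathcal L(\lambda)=\sup_{\Sigma\succ0}\big(\langle\lambda,g(\Sigma)\rangle-\operatorname{Tr}\Sigma\big),
$$

which is a supremum of affine functions of $\lambda$.

## 4. Conclusion

The optimal DSI covariance follows from three uses of identity (6). A large multiple of $I$ gives a minimizer. A midpoint gives the gradient and the invertibility of the optimum. A feasible covariance gives optimality and uniqueness.

## Impact Statement

This work simplifies the analysis of an existing mechanism and corrects one claim about its multipliers. It changes neither the noise that the mechanism adds nor the guarantee that it provides.

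# A. Related Works

## A.1. Optimal Gaussian Noise

**The Original Proof**: XYS (Appendix C.3) combine four tools: operator convexity of the inverse, Sion's minimax theorem, the derivative of the matrix inverse, and the derivative of $\operatorname{Tr}C^{1/2}$. The present proof uses none of them. It also establishes that a minimizer exists and has invertible $S_{\lambda^*}$, which their argument leaves implicit.

**Lagrange Duality**: The closest earlier statement is in Choquette-Choo et al. (2023, Section 3), which extends Denisov et al. (2022). With the identity workload and the variable $\Sigma^{-1}$, their problem is (1) for the vectors $x_i/\sqrt{\gamma_i}$ with unit budgets. They obtain the same dual function and gradient, up to sign and scaling. This route needs a lemma on the existence of a primal optimum, strong duality, and differentiation of the trace of a square root. Here the primal optimum is constructed from the multipliers, and strong duality is a conclusion.

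**Other Treatments**: Nikolov & Tang (2023) characterize the optimal value for general domains using Sion's theorem and a matrix Cauchy–Schwarz inequality. For linearly independent $x_i$, Rush (2026) studies the same dual function in order to prove convergence of an iteration. He uses coercivity, as we do, together with Lieb's concavity theorem and nuclear norm duality.

## A.2. Quantum Detection

The constraints of (1) are equivalent to $\Sigma\succeq x_i^Tx_i/\gamma_i$. Up to normalization, (1) is therefore the dual of minimum-error discrimination of pure states. In that language, the square-root form of the optimum and its invertibility go back to Belavkin (1975); see Tyson (2009, Theorem 3). Mochon (2006, Section III) discusses non-uniqueness for dependent states, including the example of two identical states that we used in Section 1.

The most elementary earlier route we know is that of Barnett & Croke (2009), which also avoids duality theorems. They optimize over measurements, which are $m$-tuples of PSD matrices, and derive optimality conditions from a specially designed perturbation. To reach Theorem 3.3 from there, one must still translate the constraints, extract scalar weights from the measurement, prove uniqueness, identify the weights with the minimizers of $\mathcal L$, and compute the gradient. Our proof needs no auxiliary problem, and its perturbation is $\lambda\mapsto\lambda+t\mathbf 1$.

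## A.3. Ingredients

Lemma 3.1 is the known formula $2\operatorname{Tr}C^{1/2}=\inf_{\Sigma\succ0}\operatorname{Tr}(\Sigma+C\Sigma^{-1})$ with its remainder retained; see Bhatia et al. (2019, Theorem 2). Corollary 3.2 can also be derived from

$$
2(T^2-S^2)=(T+S)(T-S)+(T-S)(T+S),
$$

a factorization familiar from Powers & Størmer (1970). Perturbing weights toward a nonsingular choice is a standard idea in optimal design (Pukelsheim, 1993).

We claim no novelty for these ingredients. Our contribution is the observation that the midpoint formula supplies both the gradient and the invertibility of the optimum, so that (6) carries the entire proof. We have not seen this argument in earlier work.

# B. Deferred Proofs

## B.1. Proof of Lemma 3.1 and Corollary 3.2

Expanding the square and applying (4),

$$
\begin{aligned}
\big\|(\Sigma-S_\lambda)\Sigma^{-1/2}\big\|_F^2
&=\operatorname{Tr}\Sigma-2\operatorname{Tr}S_\lambda+\operatorname{Tr}(S_\lambda\Sigma^{-1}S_\lambda)\\
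&=\operatorname{Tr}\Sigma+\mathcal L(\lambda)-\langle\lambda,g(\Sigma)\rangle.
\end{aligned}
$$

This is (6). Now take $\Sigma=M$ and subtract (6) for $\lambda$ from (6) for $\mu$. The squares cancel because $M-S_\mu=-(M-S_\lambda)$, which leaves (7). $\square$

## B.2. Proof of Theorem 3.3

**(a)** If $S_\lambda\succ0$, then $S_\mu$ is defined for all $\mu$ near $\lambda$, and the midpoint $M$ tends to $S_\lambda$ as $\mu\to\lambda$. So (7) gives

$$
\mathcal L(\mu)-\mathcal L(\lambda)=\langle\mu-\lambda,g(S_\lambda)\rangle+o(\|\mu-\lambda\|),
$$

which is (8).

**(b)** Choose $c>0$ so large that every entry of $g(cI)$ is positive. By (6), $\mathcal L(\lambda)\ge\langle\lambda,g(cI)\rangle-cr$. Thus the continuous function $\mathcal L$ tends to infinity as $\|\lambda\|\to\infty$ with $\lambda\ge0$, and a minimizer exists.

Let $\lambda$ be any minimizer. For $t>0$, the midpoint $M_t=\frac12(S_\lambda+S_{\lambda+t\mathbf 1})$ is positive definite. Since $\mathcal L(\lambda+t\mathbf 1)\ge\mathcal L(\lambda)$, formula (7) gives

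$$
\sum_ix_iM_t^{-1}x_i^T\le\sum_i\gamma_i.
$$

Suppose $vS_\lambda=0$. By (5), and because $M_t\to S_\lambda$ as $t\downarrow0$,

$$
\sum_i(x_iv^T)^2\le\Big(\sum_i\gamma_i\Big)\,vM_tv^T\longrightarrow0.
$$

So $v$ is orthogonal to every $x_i$, and hence $v=0$. This proves $S_\lambda\succ0$.

**(c)** Let $\lambda$ be any minimizer. By (a) and (b), $\mathcal L$ has gradient $g(S_\lambda)$ at $\lambda$. Each coordinate of $\lambda$ can be increased, and each positive coordinate can also be decreased. Therefore

$$
g_i(S_\lambda)\ge0\quad\text{and}\quad\lambda_i\,g_i(S_\lambda)=0\qquad\text{for all } i. \tag{10}
$$

So $S_\lambda$ is feasible, and (6) with $\Sigma=S_\lambda$ gives $\mathcal L(\lambda)=-\operatorname{Tr}S_\lambda$. For any feasible $\Sigma$, identity (6) now yields

$$
\operatorname{Tr}\Sigma-\operatorname{Tr}S_\lambda\ \ge\ \big\|(\Sigma-S_\lambda)\Sigma^{-1/2}\big\|_F^2.
$$

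The right side is positive unless $\Sigma=S_\lambda$. Hence $S_\lambda$ is the unique solution of (1).

**(d)** Every minimizer satisfies (9), by (c) and (10). Conversely, if $\lambda\ge0$ satisfies (9), then both terms on the right of (6) vanish at $\Sigma=\Sigma^*$. So $\mathcal L(\lambda)=-\operatorname{Tr}\Sigma^*$, which is the minimum by (c). Under the independence assumption, the linear system (9) has at most one solution. $\square$

## B.3. Proof of Proposition 3.4

**(a)** Let $N=\{i:x_i\ne0\}$. Since $\gamma>0$, we have $A\subseteq N$, so independence implies uniqueness by Theorem 3.3(d).

Conversely, suppose $\sum_ic_ix_i^Tx_i=0$ for some $c\ne0$ supported on $N$. Let $\lambda$ be the indicator vector of $N$, and put $S=S_\lambda\succ0$. Choose $\gamma_i=x_iS^{-1}x_i^T$ for $i\in N$ and $\gamma_i=1$ otherwise. Then $g(S)$ is nonnegative and vanishes on $N$. By (6) with $\Sigma=S$, we have $\mathcal L(\nu)\ge-\operatorname{Tr}S$ for all $\nu\ge0$. For small $|t|$, the vector $\nu=\lambda+tc$ is nonnegative, is supported on $N$, and has $S_\nu=S$. All these vectors attain the bound, so the minimizer is not unique.

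**(b)** For each index set $J$ such that the matrices $x_i^Tx_i$, $i\in J$, are dependent, fix a vector $c^J\ne0$ supported on $J$ with $\sum_ic_i^Jx_i^Tx_i=0$. These finitely many vectors do not depend on $\gamma$. If the minimizer is not unique, then $A$ is one of these sets by Theorem 3.3(d). Since the constraints in $A$ are tight,

$$
\langle c^A,\gamma\rangle
=\sum_ic_i^A\,x_i(\Sigma^*)^{-1}x_i^T
=\operatorname{Tr}\Big((\Sigma^*)^{-1}\sum_ic_i^A\,x_i^Tx_i\Big)=0.
$$

Thus $\gamma$ lies on one of the finitely many hyperplanes $(c^J)^\perp$. $\square$
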